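# HOW MANY EPISODES IS TEST-TIME BEST RESPONSE WORTH?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent that has watched an unknown partner can train a response on the spot or pick one from a library built in advance. A library needs no training at deployment, but it cannot hold a response for every posterior. We ask how much longer the agent must watch to make up the difference. Suppose there are $n$ partner types with conflict at most $\bar\kappa$, and a library of $M$ policies sees $k$ times as many episodes as an exact test-time best response. For library sizes from polynomial to nearly exponential in $n$, we show that the worst-case shortfall is $\min\{\gamma,\sqrt{\gamma/k}\}$ up to one logarithmic factor, where $\gamma=\bar\kappa\min\{1,n/(k\log M)\}$. At a fixed tolerance the answer is tight up to constants: the observation phase must grow by a factor $\Theta(\log(n/\log M))$. A library attaining these rates is built by running the adaptation procedure on simulated observation phases and storing its outputs. The guarantee (i) holds for any adaptation procedure, (ii) needs no separation between partners, and (iii) holds against each partner individually.

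## 1 INTRODUCTION

A cooperative agent that meets a stranger can spend two resources, interaction and computation. Test-time best response (TTBR; Anonymous, 2027) spends both. It observes $E$ episodes, forms a posterior over $n$ candidate partners and trains a policy against that posterior. The regret of the exact response is at most the conflict among the candidates times the remaining odds against the true one. The training took about seventy minutes per partner in the reported experiments.

Type-based teamwork and policy reuse prepare responses beforehand and use the observation only to choose among them (Rosman et al., 2016; Barrett et al., 2017; Rahman et al., 2024). The TTBR paper names such a library as a competitor that it did not test. Existing theory says little about the comparison. Guarantees for point-based planning (Pineau et al., 2003) and for posterior quantisation (Kartowsky & Tal, 2017) rest on covering a set of beliefs, which can take exponentially many entries. They also give both sides the same data.

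We let the library pay with data instead: *how many more episodes must an agent with $M$ stored responses observe to do as well as one that trains on demand?* Waiting for identification does not settle this, since similar partners can take arbitrarily long to tell apart. Nor is it clear that waiting helps, since a longer observation produces a new posterior for which the library again has no entry.

We contribute: (1) a construction, the *rehearsed library*, that competes with any adaptation procedure without covering the beliefs (Theorem 1); (2) a lower bound for every library and selection rule (Theorem 2); (3) the resulting exchange rate between episodes and stored policies, which at unit conflict changes from $k^{-1/2}$ to $k^{-1}$ when $k\log M$ reaches $n$ (Theorem 3).

## 2 PRELIMINARIES

**Games and conflict.** We use finite two-player common-payoff decentralised POMDPs with returns in $[0,1]$. Ego policies may be mixtures, drawn at the start of an episode. The partner is $\tau_\theta\in\{\tau_1,\dots,\tau_n\}$, where $n\ge2$ and $\theta$ has prior $p$. Write $V$ for expected return and $\mathrm{Reg}_i(\pi)=\max_{\pi'}V(\pi',\tau_i)-V(\pi,\tau_i)$. Following Anonymous (2027), the *conflict* is $\kappa(j\to i)=\mathrm{Reg}_i(\mathrm{BR}(\tau_j))$. We assume that some selection of best responses has all conflicts at most $\bar\kappa\in(0,1]$. Logarithms are natural.

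**Blocks and posteriors.** A fixed *blueprint* policy plays the observation phase. A *block* is the record of $E$ episodes. Given $\theta=i$, the blocks $X_1,X_2,\dots$ are independent with law $\mu_i$. The exact posterior after $t$ blocks is $b_t$, with $b_0=p$.

**Adaptation procedures.** A *procedure* maps one block $x$ to a policy $\pi_x$. Put
$$r(x)=(\mathrm{Reg}_i(\pi_x))_{i\le n},\qquad R=\mathbb E\,r_\theta(X_1).$$
A randomised procedure is covered by appending its finite seed to the block, which changes no posterior. The exact best response to $b_1$ minimises $R$. We call it *exact TTBR* and write $R^\star$ for its regret.

**Libraries.** A *library* $\mathcal R$ is a finite set of policies fixed before the observation phase. The recorded blocks affect only which member is deployed. Define
$$L(\omega)=\min_{\pi\in\mathcal R}\sum_i\omega_i\mathrm{Reg}_i(\pi),\qquad R_{\mathcal R}(k)=\mathbb E\,L(b_k).$$
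Thus $R_{\mathcal R}(k)$ is the regret of the best selection rule after $k$ blocks. It is nonincreasing in $k$, because $L$ is concave and $(b_t)$ is a martingale.

**Definition 1** (library gap). The library gap is
$$\Gamma_E(n,\bar\kappa,M,k)=\sup\Big[\inf_{|\mathcal R|\le M}R_{\mathcal R}(k)-R^\star\Big],$$
where the supremum is over games, blueprints, priors and classes of $n$ partners with conflict at most $\bar\kappa$.

## 3 METHOD: REHEARSED LIBRARIES

§3.1 says what to store and bounds how far one block moves the posterior. §3.2 shows that few fresh responses can beat the library at any one belief. §3.3 combines the two facts. Appendix C contains all proofs.

### 3.1 WHAT SHOULD A LIBRARY STORE?

One best response per type is not enough. Suppose the ego either guesses the type, earning $1$ if right and $0$ otherwise, or plays safe for $1-\epsilon$. If the blueprint plays safe and all types then behave alike, the library of best responses has regret $1-1/n$ under the uniform prior for every $k$. Exact TTBR has regret at most $\epsilon$. A library must therefore hold the compromises that the procedure makes.

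**Definition 2** (rehearsed library). For each type $i$, simulate $J$ independent blocks from $\mu_i$, run the procedure on each, and store the outputs. Add $\mathrm{BR}(\tau_1)$. At deployment, play the stored policy with the highest expected return under $b_k$.

This library has at most $nJ+1$ members, and the added best response ensures $L\le\bar\kappa$. We measure changes of belief by $h(\omega,\omega')=\|\sqrt\omega-\sqrt{\omega'}\|_2$.

**Lemma 1** (continuity). *For $r\in[0,1]^n$, the map $\omega\mapsto\sqrt{\langle\omega,r\rangle}$ is $1$-Lipschitz with respect to $h$. So is $\sqrt L$.*

**Lemma 2** (movement of the light types). *Fix $\zeta\ge1/n$ and let*
$$H_t^2=\sum_i\Big(\sqrt{b_t(i)}-\sqrt{b_{t-1}(i)}\Big)^2\,\mathbf 1\{b_t(i)\le\zeta,\ b_{t-1}(i)\le\zeta\}.$$
*Then $\sum_{t\ge1}\mathbb E H_t^2\le\log(en\zeta)$.*

Taking $\zeta=1$ gives a first bound, by a standard argument from Bayesian prediction (Yang & Barron, 1999).

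**Proposition 1** (one mixture per type). *Let $\bar\pi_i$ draw $x\sim\mu_i$ and play $\pi_x$. The library $\{\bar\pi_1,\dots,\bar\pi_n,\mathrm{BR}(\tau_1)\}$ satisfies*
$$R_{\mathcal R}(k)-R\le3\min\Big\{\bar\kappa,\sqrt{\bar\kappa\log(en)/k}\Big\}.$$

Storing the outputs separately improves both the logarithm and the power of $k$.

### 3.2 HOW OFTEN CAN A FRESH RESPONSE BEAT THE LIBRARY?

Fix $k\ge1$ and a parameter $w\in[1,n]$, which will be of order $\log M$. Put
$$\eta=\sqrt{\bar\kappa}/k,\qquad \ell=\log(3/\eta)>1.$$
Let $\mathcal N$ be a maximal $\eta$-separated set of beliefs in the metric $h$. Every belief is within $\eta$ of $\mathcal N$. Square roots of beliefs are unit vectors, so a volume comparison gives $|\mathcal N|\le(1+2/\eta)^n\le e^{n\ell}$. For $\omega\in\mathcal N$, let
$$B_\omega=\{x:\langle\omega,r(x)\rangle<L(\omega)\}$$
be the blocks whose response beats the whole library at $\omega$. Call a rehearsed library *good* if $\mu_i(B_\omega)\le e^{-w}/k$ for all $i$ and all $\omega\in\mathcal N$.

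**Lemma 3** (few winners). *If $J\ge3nk\ell e^w$, the rehearsed library is good with probability at least $1-e^{-n}$. For a good library and any prior,*
$$\mathbb E\max_{\omega\in\mathcal N}\#\{t\le k:X_t\in B_\omega\}\le 2n\ell/w.$$

The belief in this bound may be chosen after seeing the blocks. Naming a point of $\mathcal N$ takes at most $n\ell$ nats, and each fresh response that wins there uses up $w$ of them.

### 3.3 PAYING WITH EPISODES

Imagine running the procedure on each of the $k$ observed blocks and scoring all $k$ outputs under $b_k$. Each has expected score $R$. By Lemma 3, few of them beat the library. Those that do tend to win narrowly, because a response seldom wins at a belief formed without its own block, and by Lemma 2 that belief is close.

**Theorem 1** (regret of the rehearsed library). *Fix any procedure and a good rehearsed library. Let*
$$\beta=\min\Big\{1,\frac{4n\ell}{kw}\Big\},\qquad\zeta=\frac2w\log\frac{5n}{\eta}.$$
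*Then for every prior,*
$$R_{\mathcal R}(k)-R\ \le\ \Delta:=\min\Big\{\bar\kappa\beta,\ 12\sqrt{\frac{\bar\kappa\beta\log(en\zeta)}{k}}\Big\}+\frac{13\bar\kappa}{k}.$$

The procedure need not be optimal. It may be TTBR as implemented, with averaged posteriors, anchors and a finite PPO budget. The bound does not involve $E$, the horizon or the number of states.

**Corollary 1** (every partner at once). *For a good library there is a randomised rule that selects $\hat\pi\in\mathcal R$ from $k$ blocks and satisfies, for every type $i$,*
$$\mathbb E[V(\hat\pi,\tau_i)\mid\theta=i]\ \ge\ \mathbb E[V(\pi_{X_1},\tau_i)\mid\theta=i]-\Delta.$$

## 4 THE EXCHANGE RATE

### 4.1 A LOWER BOUND FOR EVERY LIBRARY

Write
$$m=\frac n{\log M},\qquad\gamma=\bar\kappa\min\Big\{1,\frac mk\Big\},\qquad\rho=\min\Big\{\gamma,\sqrt{\gamma/k}\Big\}.$$

**Theorem 2** (lower bound). *For each $A\ge1$ there are $c>0$ and $n_0$ with the following property. If $n\ge n_0$, $E\ge1$, $\bar\kappa\in(0,1]$, $1\le k\le n^A$ and $n\le M\le\exp(n/\log^2n)$, then*
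$$\Gamma_E(n,\bar\kappa,M,k)\ \ge\ c\,\min\Big\{\gamma,\ \sqrt{\frac{\gamma\max\{1,\log(m/k)\}}k}\Big\}.$$

The hard game has two steps (Appendix B). The partner occasionally emits a signal that slightly lowers the probability of a large random set of types. TTBR profits by giving up on those types, while a library almost never holds a suitable set.

### 4.2 RESULTS

**Theorem 3** (the library gap). *Fix $A\ge1$ and let $n$ be sufficiently large. Suppose that $E\ge1$, $1\le k\le n^A$, $n^{-A}\le\bar\kappa\le1$ and $(nk)^3\le M\le\exp(n/\log^2n)$. With constants depending only on $A$:*

*(i) $c\rho\le\Gamma_E(n,\bar\kappa,M,k)\le C\rho\log(km/\bar\kappa)$.*

*(ii) If $k\le m^{0.9}$, then $\Gamma_E(n,\bar\kappa,M,k)=\Theta\big(\min\{\bar\kappa,\sqrt{\bar\kappa\log(m)/k}\}\big)$.*

Table 1: **The library gap at $\bar\kappa=1$**, with $m=n/\log M$.

| observation multiple | gap | tight up to |
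|---|---|---|
| $k\le\log m$ | $1$ | constants |
| $\log m\le k\le m^{0.9}$ | $\sqrt{\log(m)/k}$ | constants |
| $m^{0.9}\le k\le m$ | $1/\sqrt k$ | one logarithm |
| $k\ge m$ | $\sqrt m/k$ | one logarithm |

**RQ1: Can a library replace TTBR on the same data?** Not in the worst case. At $k=1$, even $\exp(n/\log^2n)$ stored policies can lose a constant fraction of the conflict. This is the order of the loss guaranteed by storing a single best response.

**RQ2: How much longer must it watch?** Fix a small tolerance $\epsilon$, and take $\bar\kappa=1$, $n$ large and $n^4\le M\le\exp(n/\log^2n)$. By (ii), the least sufficient multiple is
$$k=\Theta\Big(\epsilon^{-2}\log\frac n{\log M}\Big).$$
Equivalently, $\log M=n\,e^{-\Theta(\epsilon^2k)}$ in this range. The required library shrinks doubly exponentially with the observation multiple.

**RQ3: What happens at high accuracy?** Once $k\log M$ exceeds $n$, the gap falls as $\sqrt m/k$, up to a logarithm. This is faster than the $k^{-1/2}$ rate at which the law of a block can be estimated in total variation. The library can cover outcomes that are common under the candidate partners, and in the hard game what it loses is the value of rare signals.

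## 5 LIMITATIONS AND CONCLUSION

The partner is stationary and belongs to the class, and the returns of stored policies against each type are known exactly. The lower bound uses the protocol's rule that the blueprint plays the observation phase. An ego free to probe would identify the partner in our hard game. The lower bound is also asymptotic, with poor constants, and does not show that a library would fail on the Overcooked layouts of Anonymous (2027). For $k>m^{0.9}$ a logarithmic factor remains open. We do not know whether a library of size $O(n)$ attains the $1/k$ rate.

Within these limits, the worst-case value of training at test time can be stated in episodes. On equal data it can outperform a nearly exponential library. A logarithmically longer observation brings a polynomial library within any fixed tolerance, and storing rehearsals is a near-optimal way to build that library.

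## AI USE STATEMENT

An AI system produced the results and the text. There are no experiments, and the proofs have not been machine-checked.

## A RELATED WORK

**Response libraries.** Bayesian policy reuse (Rosman et al., 2016) and PLASTIC (Barrett et al., 2017) choose among stored policies using a belief over types. Minimum coverage sets (Rahman et al., 2024) contain a best response to each partner, which §3.1 shows is insufficient when identification is incomplete. Storing solutions at simulated beliefs is the idea of point-based value iteration (Pineau et al., 2003), and our construction is an instance of it. Its guarantees depend on covering the reachable beliefs (see also Hsu et al., 2007). What is new here is an analysis in which no stored belief need be close to the actual one.

**Quantising a posterior.** Selecting among $M$ policies quantises the observation to $M$ values. For fixed $n$, the worst-case loss of mutual information has order $M^{-2/(n-1)}$ (Kartowsky & Tal, 2017; Tal, 2017). This factor tends to one throughout the range of Theorem 3. Bhatt et al. (2018) bound the fraction of information retained. Approximate sufficient statistics (Hayashi & Tan, 2016) and blind compression (Anshu et al., 2019) measure the memory needed to reproduce a sample's distribution. These works compare compressed data with the same data uncompressed, which corresponds to $k=1$. We know of no earlier determination of the joint dependence on $k$ and $M$.

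**Borrowed ideas.** Comparing a simple method given more of a resource with an optimal method given less follows Bulow & Klemperer (1996). Lemma 2 truncates the usual entropy argument for Bayesian prediction (Yang & Barron, 1999). The first half of Lemma 3 is an ε-net argument (Haussler & Welzl, 1987). Removing one block to control a selection effect is a form of leave-one-out stability (Bousquet & Elisseeff, 2002).

## B THE HARD GAME AND ITS PARTNER FAMILY

The parameters are an integer $d\in[9,n/4]$ and numbers $s,\delta,\lambda\in(0,1]$. Put $q=d/n$. The prior is uniform.

**The game.** The ego moves first. It plays *safe* or chooses a set $Y\subset[n]$ of size $d$. The partner sees only whether the ego played safe.

- After safe, the partner plays a blank or a *signal* $x\in\{0,1\}^n$. The return is $1-\lambda q(1-s/2)$ in either case.
- After a set $Y$, the partner names an index $j$. The return is $1-\lambda\mathbf 1\{j\in Y\}$.

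The blueprint plays safe. It can be made optimal in self-play by adding a reply to safe that pays $1$ and that no type uses.

**The partners.** After a set, type $i$ names $i$. After safe, it signals with probability $\delta/E$. The bits of a signal are independent. Bit $i$ has mean $2q(1-s)$, and every other bit has mean $2q$.

**Conflict.** The best-response value is $1$ for every type. Let $\mathrm{BR}(\tau_j)$ choose $Y$ uniformly among sets that avoid $j$. Then $\kappa(j\to i)=\lambda d/(n-1)\le2\lambda q$ for $i\ne j$.

**Likelihoods.** Let $Q$ make all bits independent with mean $2q$. A signal of type $i$ has density $g(x_i)$ with respect to $Q$, where
$$g(1)=1-s,\qquad g(0)=1+\frac{2qs}{1-2q}.$$
Since $q\le1/4$,
$$\mathbb E_Qg=1,\qquad|g-1|\le s,\qquad\mathbb E_Q(g-1)^2=\frac{2qs^2}{1-2q}\le4qs^2.\tag{1}$$

## C PROOFS

Since $b_t$ is the conditional law of $\theta$ given $X_1,\dots,X_t$, we have for every $t\ge1$
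$$\mathbb E\langle b_t,r(X_t)\rangle=\mathbb E\,r_\theta(X_t)=R.\tag{2}$$

**Proof of Lemma 1.** The quantity $\sqrt{\langle\omega,r\rangle}$ is the Euclidean norm of $(\sqrt{r_i}\sqrt{\omega_i})_i$. Apply the reverse triangle inequality and $r_i\le1$. The function $\sqrt L$ is a minimum of such functions. □

**Proof of Lemma 2.** Let $\psi(x)=x\log(e\zeta/x)$ on $[0,\zeta]$, with $\psi(0)=0$, and let $\psi(x)=\zeta$ for $x>\zeta$. This function is nonnegative, concave, and differentiable on $(0,\infty)$. For $y>0$ put
$$D(x,y)=\psi(y)+\psi'(y)(x-y)-\psi(x)\ge0.$$
If $x,y\le\zeta$, then
$$D(x,y)=x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2.$$
For $x>0$ this follows from $\log u\le u-1$ at $u=\sqrt{y/x}$, and for $x=0$ it is an equality.

Let $\Phi(\omega)=\sum_i\psi(\omega_i)$. Each coordinate of $b_t$ is a martingale, so the linear term of $D(b_t(i),b_{t-1}(i))$ has mean zero. A coordinate with $b_{t-1}(i)=0$ stays zero and contributes nothing. Hence
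$$\mathbb EH_t^2\le\mathbb E\Phi(b_{t-1})-\mathbb E\Phi(b_t).$$
Sum over $t$, and use $\Phi\ge0$ and $\Phi(p)\le n\psi(1/n)=\log(en\zeta)$. □

**Proof of Proposition 1.** By Lemma 2 with $\zeta=1$, some $t\le k$ has $\mathbb E\,h(b_t,b_{t-1})^2\le a:=\log(en)/k$. Given the first $t-1$ blocks, $X_t$ has law $\sum_jb_{t-1}(j)\mu_j$. The conditional mean of $\langle b_{t-1},r(X_t)\rangle$ is therefore an average of the regrets of the $\bar\pi_j$ under $b_{t-1}$, and so is at least $L(b_{t-1})$. Monotonicity of $R_{\mathcal R}$, Lemma 1, Minkowski's inequality and (2) give
$$\sqrt{R_{\mathcal R}(k)}\le\sqrt{\mathbb E\langle b_{t-1},r(X_t)\rangle}\le\sqrt R+\sqrt a.$$
If $R\le\bar\kappa$ and $a\le\bar\kappa$, the gap is at most $2\sqrt{Ra}+a\le3\sqrt{\bar\kappa a}$. In the other cases the claim follows from $R_{\mathcal R}(k)\le\bar\kappa$. □

**Proof of Lemma 3.** Put $\varepsilon=e^{-w}/k$ and fix $i$ and $\omega$. Let $Z=\langle\omega,r(X)\rangle$ with $X\sim\mu_i$, and let $z$ be the least value with $\mathbb P(Z\le z)\ge\varepsilon$. Then $\mathbb P(Z<z)\le\varepsilon$.

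If one of the $J$ rehearsals of type $i$ has $Z\le z$, then $L(\omega)\le z$ and so $\mu_i(B_\omega)\le\varepsilon$. The probability that none does is at most $e^{-\varepsilon J}\le e^{-3n\ell}$. A union bound over $i$ and $\omega$ bounds the failure probability by $ne^{-2n\ell}\le e^{-n}$.

Now fix a good library and let $G$ be the maximum in the statement. Condition on $\theta$ and take a union bound over $\omega$ and over sets of $j$ blocks:
$$\mathbb P(G\ge j)\le e^{n\ell}\binom kj\varepsilon^j\le e^{n\ell-wj}.$$
Therefore $\mathbb EG\le\int_0^\infty\min\{1,e^{n\ell-wu}\}\,du=(n\ell+1)/w\le2n\ell/w$. □

**Proof of Theorem 1.** Since $w\le n$, we have $\zeta\ge1/n$. By Lemma 2 there is an integer $t\in(k/2,k]$ with
$$\mathbb EH_t^2\le2\log(en\zeta)/k.\tag{3}$$
Write $b=b_t$, $b'=b_{t-1}$, $X=X_t$ and $S=L(b)-\langle b,r(X)\rangle$. By monotonicity and (2), $R_{\mathcal R}(k)-R\le\mathbb ES$. Always $S\le\bar\kappa$.

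*Step 1: a nearby belief at which $X$ does not win bounds $S$.* Let $\omega\in\mathcal N$ satisfy $X\notin B_\omega$. By Lemma 1,
$$\sqrt{L(b)}\le\sqrt{L(\omega)}+h(b,\omega)\le\sqrt{\langle\omega,r(X)\rangle}+h(b,\omega)\le\sqrt{\langle b,r(X)\rangle}+2h(b,\omega).$$
Using $u^2-z^2\le2u(u-z)$ with $u=\sqrt{L(b)}\le\sqrt{\bar\kappa}$, we obtain
$$X\notin B_\omega\quad\Longrightarrow\quad S\le4\sqrt{\bar\kappa}\,h(b,\omega).\tag{4}$$

*Step 2: the nearest net point.* Let $\omega(b)$ be the point of $\mathcal N$ nearest to $b$, with a fixed rule for ties, and let $F=\{X\in B_{\omega(b)}\}$. The blocks $X_1,\dots,X_t$ are exchangeable and $b$ is a symmetric function of them. Lemma 3 gives
$$\mathbb P(F)=\frac1t\,\mathbb E\,\#\{j\le t:X_j\in B_{\omega(b)}\}\le\beta.$$
By (4), $S\le4\sqrt{\bar\kappa}\eta+\bar\kappa\mathbf 1_F$. As $\sqrt{\bar\kappa}\eta=\bar\kappa/k$, it follows that
$$\mathbb ES\le\bar\kappa\beta+4\bar\kappa/k.\tag{5}$$

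*Step 3: a short list built without $X$.* Let $\sigma=\lfloor2/\zeta\rfloor$, so that $\sigma\le w/\log(5n/\eta)\le n$. For each set of $\sigma$ coordinates, take an $\eta$-net of size at most $(5/\eta)^\sigma$ for the Euclidean ball of radius $2$ supported on those coordinates. Let $\mathcal V$ be the union of these nets, with $\mathcal V=\{0\}$ if $\sigma=0$. Then $|\mathcal V|\le(5n/\eta)^\sigma\le e^w$.

For each $\xi\in\mathcal V$, choose $\omega_\xi\in\mathcal N$ whose square root is nearest to $\sqrt{b'}+\xi$. These points depend only on the first $t-1$ blocks, which are independent of $X$ given $\theta$. Since the library is good, the event $F'=\{X\in B_{\omega_\xi}\text{ for some }\xi\}$ satisfies
$$\mathbb P(F')\le e^w\cdot e^{-w}/k=1/k.$$

At most $\sigma$ coordinates exceed $\zeta$ in $b$ or $b'$. The vector $\sqrt b-\sqrt{b'}$ has norm at most $2$ on those coordinates and norm $H_t$ on the rest. Hence some $\xi\in\mathcal V$ satisfies
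$$\|\sqrt{b'}+\xi-\sqrt b\|_2\le H_t+\eta.$$
The point $\sqrt{\omega(b)}$ is within $H_t+2\eta$ of $\sqrt{b'}+\xi$, so $\sqrt{\omega_\xi}$ is too. Thus $h(b,\omega_\xi)\le2H_t+3\eta$.

*Step 4: winners win narrowly.* Outside $F$, apply (4) at $\omega(b)$. On $F\setminus F'$, apply it at this $\omega_\xi$. On $F'$, use $S\le\bar\kappa$. Together,
$$S\le12\sqrt{\bar\kappa}\,\eta+8\sqrt{\bar\kappa}\,H_t\mathbf 1_F+\bar\kappa\mathbf 1_{F'}.$$
Cauchy–Schwarz and (3) give
$$\mathbb ES\le8\sqrt{2\bar\kappa\beta\log(en\zeta)/k}+13\bar\kappa/k.$$
Combine this with (5) and $8\sqrt2<12$. □

**Proof of Corollary 1.** Hold the procedure and the library fixed. Consider the finite zero-sum game in which one player picks a map from $k$ blocks to $\mathcal R$ and the other picks a type $i$. The first player pays
$$\mathbb E[\mathrm{Reg}_i(\hat\pi)-r_i(X_1)\mid\theta=i].$$
Goodness does not depend on the prior. By Theorem 1, every mixed strategy of the second player has a reply costing at most $\Delta$. The minimax theorem gives one mixed selection rule costing at most $\Delta$ against every type. □

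**Proof of Theorem 2.** We use three standard inequalities (Maurer, 2003, for the first; Boucheron et al., 2013, for the others). Let $Z_i\ge0$ be independent, with sum $Z$ and $\Sigma=\sum_i\mathbb EZ_i^2$, and let $u>0$.

- **Lower tail:** $\mathbb P(Z\le\mathbb EZ-u)\le\exp(-u^2/(2\Sigma))$.
- **Bernstein:** if all $Z_i\le U$, then $\mathbb P(Z\ge\mathbb EZ+u)\le\exp(-u^2/(2\Sigma+2Uu/3))$.
- **Chernoff:** a binomial variable of mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.

Throughout, $n$ is sufficiently large in terms of $A$. The hypotheses give $\log^2n\le m\le n$.

*Step 1: parameters.* Put $\nu=\lceil4A\rceil+13$ and $a=4^{-\nu}$. Define
$$K=\min\{k,\lfloor a^2m\rfloor\},\qquad\Lambda=\log\frac mK,\qquad\chi=\min\Big\{\frac18,\frac{a\Lambda}{4K}\Big\},\qquad v=e^{4\chi K}.$$
Then $K\ge1$, $\Lambda\ge\max\{1,\log(m/k)\}$, $\chi\ge a/(4K)$ and $v\le(m/K)^a$. Using $a\le1/4$, $n=m\log M$ and $m/K\ge a^{-2}$,
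$$\frac{n\chi}v\ge\frac a4\Big(\frac mK\Big)^{3/4}\log M\ge\frac{\log M}{4\sqrt a}\ge64(A+4)\log M.\tag{6}$$

Let $q_0=\max\{\chi,\bar\kappa/8\}\le1/8$, and take the game of Appendix B with
$$d=\lceil q_0n\rceil,\qquad s=\sqrt{\chi/q},\qquad\lambda=\frac{\bar\kappa}{8q_0},\qquad\delta=\frac{aK}k.$$
By (6), $q_0n\ge9$. Hence $d\ge9$ and $q_0\le q\le2q_0\le1/4$, and $s,\lambda,\delta$ lie in $(0,1]$. The conflict is at most $2\lambda q\le\bar\kappa/2$. Also $ds^2=n\chi$ and $s^2\ge4\chi\ge a/K$, so
$$s\delta\ge a^{3/2}/k\ge a^{3/2}n^{-A}.\tag{7}$$
Below, *gain* means expected return minus the return of safe.

*Step 2: exact TTBR gains at least $\lambda qs\delta/8$.* Consider the following procedure. If the block has no signal, play safe. Otherwise take its first signal $x$, and let $Y$ be $d$ positions at which $x$ equals $1$, or any $d$ positions if there are too few.

Under $Q$ there are too few with probability at most $e^{-d/4}\le1/8$. Given that a signal occurred, (1) therefore yields
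$$\mathbb P(\theta\in Y)=\mathbb E_Q\Big[\frac1n\sum_{i\in Y}g(x_i)\Big]\le q\Big(1-s+\frac{2s}8\Big)=q\Big(1-\frac{3s}4\Big).$$
The conditional gain is at least $\lambda qs/4$. A block contains a signal with probability $1-(1-\delta/E)^E\ge\delta/2$, independently of $\theta$. This procedure thus gains at least $\lambda qs\delta/8$, and exact TTBR does no worse.

*Step 3: from at most $K$ signals, a library gains almost nothing.* Fix a library of at most $M$ policies. A member is described by its probability $\alpha$ of choosing a set and by its conditional inclusion probabilities $y\in[0,1]^n$, which sum to $d$. If $\alpha=0$, choose any such $y$. Its gain against type $i$ is $\alpha\lambda\,(q(1-s/2)-y_i)$, which is at most $\lambda q$.

Condition on which of the $kE$ episodes contain signals. This is independent of $\theta$. Suppose there are $N\le K$ signals $x^1,\dots,x^N$, and put
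$$W_i=\prod_{j\le N}g(x_i^j),\qquad\overline W=\frac1n\sum_iW_i.$$
Under independent draws from $Q$, the $W_i$ are independent with mean one. Changing measure to $Q$ shows that the conditional gain of any selection rule is at most $\lambda q\,\mathbb E_QT$, where
$$T=\max_y\Big((1-s/2)\overline W-\frac{\langle y,W\rangle}d\Big)_+$$
and $y$ ranges over the library.

Let $U=n^{1/4}$ and $\overline W'=\frac1n\sum_i\min\{W_i,U\}$. Since $(1-s/2)(1+s/4)\le1-s/4$,
$$T\le(\overline W-\overline W')+U\,\mathbf 1\{\overline W'>1+s/4\}+U\,\mathbf 1\{\exists y:\langle y,W\rangle<d(1-s/4)\}.\tag{8}$$
We bound the three terms in turn.

By (1), $\mathbb E_QW_i^2\le(1+4\chi)^K\le v$. Expanding $(1+(g-1))^\nu$ and using $|g-1|\le1$ gives $\mathbb E_Qg^\nu\le1+2^\nu\cdot4\chi$. Hence $\mathbb E_QW_i^\nu\le v^{2^\nu}\le n^{a2^\nu}\le n$, and
$$\mathbb E_Q(\overline W-\overline W')\le n\,U^{-(\nu-1)}\le n^{-A-2}.$$

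Bernstein's inequality gives
$$Q(\overline W'>1+s/4)\le\exp\Big(-\min\Big\{\frac{ns^2}{64v},\frac{3ns}{16U}\Big\}\Big)\le n^{-A-4}.$$
The first exponent is large enough by $s^2\ge\chi$, (6) and $M\ge n$. For the second, $ns^2\ge1$ gives $ns/U\ge n^{1/4}$.

For a fixed $y$, the sum $\langle y,W\rangle$ has mean $d$, and $\sum_iy_i^2\,\mathbb E_QW_i^2\le dv$. The lower-tail inequality, a union bound and (6) bound the probability of the last event in (8) by
$$M\exp\Big(-\frac{ds^2}{32v}\Big)\le M^{1-2(A+4)}\le n^{-A-4}.$$

Altogether $\mathbb E_QT\le3n^{-A-2}$, which is at most $s\delta/32$ by (7).

*Step 4: more than $K$ signals are rare.* The number $N$ is binomial with mean $k\delta=aK$, so
$$\mathbb P(N>K)\le\frac{(aK)^{K+1}}{(K+1)!}\le(ea)^{K+1}.$$
If $K=k$, then $k(ea)^{k+1}\le(ea)^2\le a^{3/2}/32$. If $K<k$, then $K+1\ge a^2\log^2n$, and the bound is at most $\exp(-a^2\log^2n)\le a^{3/2}n^{-A}/32$. In both cases (7) gives $\mathbb P(N>K)\le s\delta/32$.

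*Step 5: conclusion.* By Steps 3 and 4, every library gains at most $\lambda qs\delta/16$. With Step 2, this gives $\Gamma_E\ge\lambda qs\delta/16$. Moreover,
$$\lambda qs\ge\frac{\bar\kappa}8\sqrt{\frac\chi{q_0}}=\min\Big\{\frac{\bar\kappa}8,\sqrt{\frac{\bar\kappa\chi}8}\Big\}=\min\Big\{\frac{\bar\kappa}8,\sqrt{\frac{a\bar\kappa\Lambda}{32K}}\Big\}.$$
Thus $\Gamma_E$ is at least a constant depending on $A$ times $\min\{\bar\kappa K/k,\sqrt{\bar\kappa K\Lambda}/k\}$. Since $K\ge\frac{a^2}2\min\{k,m\}$, we have $\bar\kappa K/k\ge a^2\gamma/2$. The theorem follows from the lower bound on $\Lambda$ in Step 1. □

**Proof of Theorem 3.** Both lower bounds follow from Theorem 2. For (ii), note that $k\le m^{0.9}$ gives $\gamma=\bar\kappa$ and $\log(m/k)\ge0.1\log m$.

For the upper bounds, rehearse exact TTBR with $J=\lfloor(M-1)/n\rfloor\ge M/(2n)$ and $w=\frac14\log M\in[1,n]$. We have $\ell=O_A(\log n)$, $n^2k\le M^{2/3}$ and $M^{1/12}\ge n^{1/4}$. For large $n$, therefore,
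$$\frac J{3nk\ell}\ge\frac{M^{1/3}}{6\ell}\ge M^{1/4}=e^w.$$
By Lemma 3, a good library of size at most $M$ exists.

In Theorem 1 we now have $\bar\kappa\beta\le\min\{\bar\kappa,16\ell\gamma\}$. Also $en\zeta=O_A(m\log n)$, which is at most $m^2$ for large $n$ because $m\ge\log^2n$. Hence
$$\Gamma_E\le\min\Big\{\bar\kappa\beta,\ 17\sqrt{\bar\kappa\beta\log(m)/k}\Big\}+13\bar\kappa/k.$$
Since $m\ge1$, the last term is at most $13\rho$. Part (i) follows from $\bar\kappa\beta\le16\ell\gamma$, as both $\ell$ and $\log m$ are at most $\log(km/\bar\kappa)$. Part (ii) follows from $\beta\le1$ and $\rho\le\min\{\bar\kappa,\sqrt{\bar\kappa/k}\}$. □
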